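# Quantile-Adaptive Variable Screening with Unknown Slice Boundaries: Finite-Sample False Discovery Control and a Sharp Threshold for Narrow Slices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quantile-adaptive screening tests whether each predictor is marginally independent of the event that the response falls in a given quantile slice. The slice must be estimated, and we show that this can drive the false discovery rate (FDR) of the existing rank procedure to one. We propose a procedure that profiles out the slice boundaries. For independent and identically distributed data with continuous marginals, it controls the FDR for every sample size and dimension, under arbitrary dependence among the predictors. For narrow interior slices and sparse, vanishing signals in ultra-high dimension, under a mild lower bound on the permitted oscillation of the signals, we determine the smallest signal that allows sure screening with FDR control, including its leading constant. We also find the optimal exponent of the probability of missing a signal. The procedure attains both without knowing the sparsity or the smoothness. Its guarantees transfer to the sufficient variable set when the inactive predictors are independent of the active ones, or when the conditional laws of the predictors are known and continuous.

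**Keywords:** high dimensionality; quantile heterogeneity; false discovery rate; sure screening; minimax threshold

## 1. Introduction

When the number of predictors $p$ far exceeds the sample size $n$, it is common to screen the predictors before fitting a model. Fan and Lv (2008) introduced sure screening, which requires that all active predictors be retained with high probability [1]. He et al. (2013) allowed the active set to vary with the quantile level [2]. Mai and Zou (2015) combined several slicings of a continuous response [3]. Xie et al. (2020) screened separately for each category of a discrete response [4].

A second line of research selects the screening threshold by controlling the FDR. Tang et al. (2022) used quantile correlations [5], Liu et al. (2022) used knockoffs [6], and Guo et al. (2023) used sample splitting [7]. Cheng et al. (2026) obtained asymptotic control for a copula divergence under weak dependence [8]. These guarantees concern the response as a whole.

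Yuan et al. (2023) joined the two lines in the QA-SVS-FDR procedure, which applies rank tests within each of $K$ sample quantile slices [9]. Their main result, Theorem 4, assumes $K=O(n^{\xi})$ with $\kappa+\xi<1/2$, and fewer than $\sqrt n$ active predictors. It bounds the probability of missing an active predictor by $8\exp(-cn^{1-2\kappa-\xi})$, and states that the *estimated* FDR tends to the nominal level. We read $n^{-\kappa}$ as the size of the rank effect, as in the proof of their Theorem 1.

However, a predictor that is null for one slice may still depend on the response. Its statistic is then disturbed by the error in the sample quantiles. Borkowf et al. (1997) studied this effect on the variances in a single contingency table [10]. In screening, the same error is shared by all $p$ tests.

In this paper, we control this error and compute its cost. The results are as follows.

1. The actual FDR of QA-SVS-FDR can tend to one, even with independent predictors (Proposition 1). Our procedure has FDR at most $\alpha$ in finite samples, assuming only continuous marginals (Theorem 1). At reduced levels, it remains valid when $K$ is chosen from the data (Corollary 1).
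2. The procedure has a nonasymptotic sure screening bound, with no restriction on sparsity, once the expected slice size exceeds a multiple of $\log(np)$ plus the logarithms of the inverse error levels (Theorem 2).
3. For narrow interior slices, under Conditions (C1)–(C3) below, its signal requirement is optimal among all FDR-controlling procedures, including the constant (Theorem 3). The optimal error exponent follows (Corollary 2). At central slices, the order $n^{1-2\kappa-\xi}$ is attainable exactly when the permitted oscillation of the signal across a slice is $O(K^{-1/2})$.

The closest sharp result is that of Gao (2019), who found the boundary for FDR control with sure screening among thresholding procedures in a chi-square sequence model [11]. That model has no slicing error. Our procedure uses the confidence set device of Berger and Boos (1994) [12], with a penalty for each candidate. It also uses the step-up rule of Benjamini and Yekutieli (2001) [13], in the self-consistent form of Blanchard and Roquain (2008) [14]. Roquain and Verzelen (2022) studied a different shared nuisance parameter, the scaling of the null distribution [15].

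Section 2 introduces the test statistic. Section 3 presents the procedure and its theory, and Section 4 concludes. The proofs are in Appendix A.

## 2. Screening Utility

### 2.1. A Quantile-Adaptive Test Statistic

We observe $n$ independent copies of $(Y,X_1,\dots,X_p)$. The marginal distribution functions $F_Y,F_1,\dots,F_p$ are continuous and unknown. Let $U=F_Y(Y)$ and $V_j=F_j(X_j)$. Fix levels $0\le a<b\le1$, and write
$$w=b-a\le 1/2,\qquad v=a(1-a).$$
An equal grid has $w=1/K$. We test
$$\mathbb H_{0,j}:\ X_j\perp\!\!\!\perp I(a<U\le b),\qquad j=1,\dots,p. \tag{1}$$
Let $\mathcal N$ be the set of true nulls. The FDR of a selected set $\hat{\mathcal A}$ is $\mathbb E\{|\hat{\mathcal A}\cap\mathcal N|/\max(|\hat{\mathcal A}|,1)\}$.

Put $\mu_j(u)=\mathbb E(V_j-1/2\mid U=u)$. The rank effect and its oscillation are
$$\tau_j=\frac1w\int_a^b\mu_j(u)\,du,\qquad \omega_j=\sup_{|u-u'|\le w}|\mu_j(u)-\mu_j(u')|. \tag{2}$$
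Up to sign, $\tau_j$ is the effect used in [9]. We always have $\omega_j\le1$. If $\mu_j$ is Hölder continuous of order $\gamma$, then $\omega_j=O(w^\gamma)$.

**Remark 1.** Let $\mathcal A$ be the sufficient variable set, so that $\Pr(a<U\le b\mid \mathbf X)$ depends only on $\mathbf X_{\mathcal A}$. Lemma 1 of [9] asserts that $\mathcal A^c\subseteq\mathcal N$. This can fail when an inactive predictor is correlated with an active one. It holds in the following two cases.

- Each inactive $X_j$ is independent of $\mathbf X_{\mathcal A}$.
- The conditional distribution functions $F_j(\cdot\mid\mathbf X_{-j})$ are known and continuous, as in the model-X setting [16], and each $X_j$ is replaced by $F_j(X_j\mid\mathbf X_{-j})$. This variable is independent of $\mathbf X_{-j}$.

In both cases, FDR control for (1) implies FDR control for $\mathcal A^c$. Theorem 2 with $S=\mathcal A$ then gives sufficient screening.

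Sort the observations by $Y$. A *candidate* is a pair $c=(l,r)$ with $0\le l\le r\le n$. Its *window* consists of observations $l+1,\dots,r$, and its size is $m=r-l$. The population slice corresponds to the unobserved candidate
$$c_\circ=\big(\#\{i:U_i\le a\},\ \#\{i:U_i\le b\}\big),$$
whose law is known. The deviance of a candidate is
$$D(c)=l\log\frac{l}{na}+m\log\frac{m}{nw}+(n-r)\log\frac{n-r}{n(1-b)}.$$
A zero count contributes $0$, and a positive count in a cell of probability zero contributes $\infty$.

Let $R_{ij}$ be the rank of $X_{ij}$ among the $n$ values of $X_j$. Let $\hat F_{j,c}$ and $\hat F_j$ be the empirical distribution functions of $X_j$ in the window and in the whole sample. With $\lambda=a/(1-w)$, define
$$\hat\tau_j(c)=\frac{\sum_{i=l+1}^rR_{ij}}{m(n+1)}-\frac12,\qquad d(c)=\frac{|l-\lambda(n-m)|}{n},$$
$$Z_j(c)=\max\left\{\frac{6m(n+1)}{n-m}\big(|\hat\tau_j(c)|-d(c)\big)_+^2,\ \ \frac m3\big(\|\hat F_{j,c}-\hat F_j\|_\infty-d(c)\big)_+^2\right\}. \tag{3}$$
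Set $Z_j(c)=0$ if $m\in\{0,n\}$.

The statistic of [9] is $\hat\upsilon_j=12(n+1)m\hat\tau_j(c)^2/(n-m)$ at the single candidate $c=(\lfloor na\rfloor,\lfloor nb\rfloor)$. The first term in (3) is a corrected version of $\hat\upsilon_j/2$. The second term detects alternatives under which the ranks have inflated variance.

### 2.2. Properties of the Test Statistic

A single candidate does not suffice.

**Proposition 1 (Effect of Sample Quantiles).** *Let $K\to\infty$ be even, with $K=o(\sqrt n)$ and $\log p=o(K)$. Let $Y,X_2,\dots,X_p$ be independent and uniform on $(0,1)$. Let $X_1$ be the distance from $KY$ to the nearest even integer. Then $\mathbf X$ is independent of the slice label $\lceil KY\rceil$. Nevertheless, at the slice $(1/2,1/2+1/K]$, $\hat\upsilon_1/K$ converges in law to $3\chi_1^2$, and the FDR of QA-SVS-FDR at any fixed level tends to one.*

At the true candidate, the statistic (3) has a finite-sample null bound.

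**Lemma 1 (Conditional Null Bound).** *If $j\in\mathcal N$ and $\Pr(c_\circ=c)>0$, then $\Pr\{Z_j(c)\ge z\mid c_\circ=c\}\le8e^{-z}$ for all $z>0$.*

## 3. False Discovery Control Model

### 3.1. False Discovery Rate Control

Let $\alpha\in(0,1/2]$ and $H_p=\sum_{i=1}^p1/i$. Define $B_*>0$ by
$$\mathbb E\min\{1,e^{D(c_\circ)-B_*}\}=\alpha. \tag{4}$$
The left side is a known finite sum, which decreases continuously from $1$ to $0$ as $B_*$ grows.

> **Algorithm 1. Profiled quantile-adaptive screening.**
>
> **Input:** The sample, the levels $a,b$, and $\alpha$.
>
> **Output:** The selected set $\hat{\mathcal A}$.
>
> **Step 1.** Solve (4), and let $\mathcal C=\{c:D(c)<B_*\}$.
>
> **Step 2.** Compute $T_j=\min_{c\in\mathcal C}\{Z_j(c)+D(c)\}$ for each $j$.
>
> **Step 3.** Put $\theta_i=B_*+\log(8pH_p/i)$. Find the largest $i\in\{1,\dots,p\}$ with $\#\{j:T_j\ge\theta_i\}\ge i$.
>
> **Step 4.** Return $\{j:T_j\ge\theta_i\}$, or the empty set if there is no such $i$.

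**Theorem 1 (FDR Control).** *For all $n$ and $p$, and every law with continuous marginals, Algorithm 1 has FDR at most $\alpha$ for the hypotheses (1).*

The choice of $K$ was left open in [9]. The next result permits any choice.

**Corollary 1 (Data-Driven Grids).** *For each $K\ge2$, apply Algorithm 1 at level $\alpha/\{K^2(K-1)\}$ to each slice of the equal grid. Choose any collection of these slices after seeing the data, and report the union of their outputs. Call a reported predictor false if it is null for every chosen slice. Then the FDR is at most $\alpha$.*

### 3.2. Sure Screening Property

Let $1\le s\le p$ and $\omega\in(0,1]$. Let $\mathcal P(\rho)$ be the class of pairs consisting of a law and a set $S$ of $s$ predictors such that
$$|\tau_j|\ge\rho\quad\text{and}\quad\omega_j\le\omega\qquad\text{for all }j\in S.$$
The other predictors are unrestricted, and $\omega=1$ imposes no smoothness. Let $\mathcal P_0(\rho)$ be the subclass in which all predictors outside $S$ are null.

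Two noise levels enter the theory:
$$\sigma=\frac1{\sqrt{12nw}},\qquad \nu=\frac{\omega}{w}\sqrt{\frac vn}.$$
The first is the sampling noise of one predictor. The second comes from the position of the slice and is shared by all predictors. Define
$$\Psi(L,B)=\max\big\{\sigma\sqrt{2z}+\nu\sqrt{2y}:\ z\ge 0,\ 0\le y\le B,\ z+y\le L+B\big\}. \tag{5}$$
Solving this maximization gives
$$\Psi(L,B)=\begin{cases}\sqrt{2(\sigma^2+\nu^2)(L+B)},&\nu^2L\le\sigma^2B,\\[2pt] \sigma\sqrt{2L}+\nu\sqrt{2B},&\nu^2L>\sigma^2B.\end{cases}$$
The same form appears in Derrida's two-level random energy model [17].

For a miss probability $\beta\in(0,1/2]$, put
$$L_0=\log(p/s),\qquad L_1=\log s,\qquad B_0=\log(1/\alpha),\qquad B_1=\log(1/\beta).$$
Let $\bar B=B_0+B_1$ and $\Lambda=\log(np)+\bar B$. The screening threshold is
$$\rho^*=\Psi(L_0,B_0)+\Psi(L_1,B_1). \tag{6}$$

**Theorem 2 (Sure Screening Property).** *There is an absolute constant $C_0$ with the following property. Suppose that $nw\ge C_0\Lambda$, and let*
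$$\Delta=\sqrt{\frac\Lambda n}+\frac{\Lambda}{nw}+\sigma\sqrt{\log n}+\omega\sigma\sqrt{\bar B}+\nu\sqrt{\log(2+\bar B)}.$$
*Then Algorithm 1 satisfies $\Pr(S\subseteq\hat{\mathcal A})\ge1-\beta$ throughout $\mathcal P(\rho^*+C_0\Delta)$.*

The algorithm does not use $s$, $\omega$ or $\beta$. Theorem 2 includes fixed $K$ and the two end slices.

### 3.3. Optimality of the Threshold

All parameters may now depend on $n$. We use the following conditions.

- **(C1)** $w=o(v)$, $\beta\to0$ and $\rho^*\to0$.
- **(C2)** $\log n=o(nw\rho^{*2})$.
- **(C3)** $s=o(p)$ and $w\rho^*=o(\omega v)$.

Condition (C1) describes a narrow slice that lies many slice widths from either end. Condition (C2) holds whenever $\log n=o(\log p)$. Under (C1), the second part of (C3) holds if $\omega\ge\rho^*$, or if $a$ is fixed and $\omega\ge w$.

Call a possibly randomized procedure *valid* if its FDR is at most $\alpha$ under every law with continuous marginals. Define
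$$\rho^\circ=\sigma\sqrt{2(L_0+B_0)}+\sigma\sqrt{2(L_1+B_1)},\qquad \rho^\dagger=\sqrt{2(\sigma^2+\nu^2)}\,\big(\sqrt{B_0}+\sqrt{B_1}\big).$$
By (5), $\max(\rho^\circ,\rho^\dagger)\le\rho^*\le\rho^\circ+\rho^\dagger$.

**Theorem 3 (Sharp Screening Threshold).** *Fix $\epsilon\in(0,1)$. The following statements hold for all large $n$.*

*(i) Under (C1) and (C2), Algorithm 1 has $\Pr(S\not\subseteq\hat{\mathcal A})\le\beta$ throughout $\mathcal P((1+\epsilon)\rho^*)$.*

*(ii) Under (C1) and (C3), every valid procedure has $\Pr(S\not\subseteq\hat{\mathcal A})>\beta$ for some member of $\mathcal P((1-\epsilon)\rho^*)$.*

*(iii) Under (C1) and (C3), the conclusion of (ii) also holds for each of $\mathcal P_0((1-\epsilon)\rho^\circ)$ and $\mathcal P_0((1-\epsilon)\rho^\dagger)$.*

The least favorable law in (ii) may have weak effects outside $S$. By (iii), excluding them changes the threshold by a factor of at most two. It changes nothing to first order when one of $\rho^\circ$ and $\rho^\dagger$ is negligible against the other.

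**Corollary 2 (Optimal Error Exponent).** *Fix $\alpha$. Suppose that $\rho\to0$, $w=o(v)$, $s=o(p)$, $w\rho=o(\omega v)$ and $\log(np)=o(nw\rho^2)$. Suppose also that*
$$E_n=\frac{6nw\rho^2}{1+12\omega^2v/w}\to\infty .$$
*Then the largest miss probability of Algorithm 1 over $\mathcal P(\rho)$ is $\exp\{-(1+o(1))E_n\}$. No valid procedure has a larger exponent, even over $\mathcal P_0(\rho)$.*

**Remark 2.** Fix $a\in(0,1)$. Take $\rho=n^{-\kappa}$, $w=n^{-\xi}$ and $\omega=w^\gamma$, where $\kappa,\xi>0$ and $\gamma\in[0,1]$. Then
$$E_n=\frac{6n^{1-2\kappa-\xi}}{1+12v\,n^{(1-2\gamma)\xi}}.$$
If $\gamma\ge1/2$, the order stated in [9] is attained. It holds on the larger range $2\kappa+\xi<1$, with $\log p=o(n^{1-2\kappa-\xi})$. Without smoothness, the optimal exponent is $n^{1-2\kappa-2\xi}/(2v)$ when $\kappa+\xi<1/2$.

For $s=1$, the laws used for this converse have independent predictors, and their sufficient set is $\{1\}$ or empty. The converse therefore also applies to procedures that control the FDR for the sufficient set.

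**Remark 3.** Suppose that $s=p^{1-\vartheta}$ and $(\sigma+\nu)^2\bar B=o(\sigma^2\log p)$. Then $\rho^*\sim\sigma\sqrt{2\log p}\,(\sqrt\vartheta+\sqrt{1-\vartheta})$, which has the form of the boundary in [11]. Also, Corollary 1 increases $\rho^*$ by at most $(\sigma+\nu)\sqrt{6\log K}$. This is negligible when $\log K=o(\bar B)$.

## 4. Conclusions

Profiling over the slice boundaries gives finite-sample FDR control for the hypotheses (1). Under (C1)–(C3), it also attains the smallest possible screening threshold.

The constant is sharp only for narrow interior slices. Over $\mathcal P_0$, it is determined only up to a factor of two when $\rho^\circ$ and $\rho^\dagger$ are comparable. The FDR is bounded by $\alpha$ but need not approach it, and the factor $8H_p$ may be conservative in small samples. We have not carried out a numerical study.

## Appendix A. Main Proof

### Appendix A.1. Auxiliary Results

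Let $\mathrm{kl}(q,u)$ be the Kullback–Leibler divergence between Bernoulli laws. Write $U_{(l)}$ for the order statistics of $U$, with $U_{(0)}=0$ and $U_{(n+1)}=1$. Call a variable $\zeta\ge0$ *light* if $\Pr(\zeta>y)\le2e^{-y}$ for all $y\ge0$.

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with Massart's constant [18]. It states that $2m\|\hat F-F\|_\infty^2$ is light for an independent sample of size $m$ from $F$.

**Lemma A1.**

*(a) If $\mathrm{kl}(q,u)\le z$, then $|q-u|\le\sqrt{2z\min\{q(1-q),u(1-u)\}}+2z$. If $\mathrm{kl}(q,a)\le z$ and $\mathrm{kl}(q,u)\le z'$, then*
$$|u-a|\le\sqrt{2v}\,(\sqrt z+\sqrt{z'})+3(z+z'). \tag{A1}$$

*(b) If $M\sim\mathrm{Bin}(n,u)$, then $n\,\mathrm{kl}(M/n,u)$ is light. So is $\eta_l=n\,\mathrm{kl}(l/n,U_{(l)})$. If $\zeta_1$ is light and $\zeta_2$ is conditionally light given $\zeta_1$, then*
$$\mathbb E\min\{1,e^{\zeta_1+\zeta_2-z}\}\le4ez^2e^{-z}\qquad(z\ge1). \tag{A2}$$

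*(c) If $(a',a'+w')\subseteq(0,1)$ and $0<w'\le2w$, then*
$$\Big|\frac1{w'}\int_{a'}^{a'+w'}\mu_j-\tau_j\Big|\le\frac{\omega_j}{w}\big(|a'-a|+2|w'-w|\big). \tag{A3}$$

**Proof.** (a) We have $\mathrm{kl}(q,u)=\int_q^u(t-q)/\{t(1-t)\}\,dt$. On the range of integration, $t(1-t)\le\min\{q(1-q),u(1-u)\}+|q-u|$. The resulting quadratic inequality in $|q-u|$ gives the first claim. It implies $q(1-q)\le v+|q-a|\le(\sqrt v+\sqrt{2z})^2$. Applying the first claim to both pairs now gives (A1).

(b) The first claim is Chernoff's bound. The second follows from it because $\Pr(U_{(l)}\le u)=\Pr\{\mathrm{Bin}(n,u)\ge l\}$. Integrating the tail of a light variable gives $\mathbb Ee^{t\zeta}\le2/(1-t)$ for $0\le t<1$. For (A2), use $\min(1,e^x)\le e^{tx}$ with $t=1-1/z$.

(c) Extend $\mu_j$ by the value $\mu_j(1)$ to the right of $1$. Moving an interval of length $w$ from $a$ to $a'$ changes its average by $w^{-1}\int_a^{a'}\{\mu_j(u+w)-\mu_j(u)\}\,du$. The oscillation over a length $2w$ is at most $2\omega_j$. Hence changing the length to $w'$ changes the average by at most $2\omega_j|w'-w|/w$. ∎

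For a candidate $c$, let $w_c=U_{(r+1)}-U_{(l)}$. If $m<n$, then $w_c$ has the law of $U_{(m+1)}$. Given $U_{(l)}$ and $U_{(r+1)}$, the window in random order is an independent sample from the population restricted to $U_{(l)}<U<U_{(r+1)}$. Let $G_{jc}$ be the corresponding distribution function of $V_j$, and let $1/2+\tau_{jc}$ be its mean. Thus $\tau_{jc}$ is the average of $\mu_j$ over this interval.

Let $\bar V_{jc}$ be the sample mean of $V_j$ in the window. Since $R_{ij}=n\hat F_j(X_{ij})$,
$$|\hat\tau_j(c)-(\bar V_{jc}-1/2)|\le\|\hat F_j-F_j\|_\infty+1/n. \tag{A4}$$

### Appendix A.2. Proof of Proposition 1

**Proof.** Within each slice, $X_1$ is uniform. Hence $\mathbf X$ is independent of the slice label.

Let $c$ be the candidate used in [9], and put $h=U_{(l)}-1/2$. Then $\sqrt n\,h$ converges in law to $N(0,1/4)$, and $Kh\to0$ in probability. The function $\mu_1$ is a triangular wave between $-1/2$ and $1/2$. When $K|h|\le1$, its average over $(1/2+h,1/2+h+1/K)$ is $\pm Kh(1-K|h|)$.

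Replacing the length $1/K$ by $w_c$ changes this average by $O_P(\sqrt{K/n})$, as in Lemma A1(c). The sampling error of $\bar V_{1c}$ is of the same order. By (A4),
$$\hat\tau_1(c)=\pm Kh\{1+o_P(1)\}+O_P(\sqrt{K/n}).$$
Since $m\sim n/K$, we obtain $\hat\upsilon_1/K=12nh^2+o_P(1)$, which converges in law to $3\chi_1^2$.

The rule in Equation (12) of [9] selects $X_1$ whenever $p$ times its $\chi^2_1$ tail probability is at most $\alpha$. That product is at most $pe^{-\hat\upsilon_1/2}$, which tends to zero in probability. Every selection is false, so the FDR tends to one. ∎

### Appendix A.3. Proof of Lemma 1

**Proof.** Assume $0<m<n$, and condition on $c_\circ=c$. The values of $X_j$ form three independent samples, of sizes $l$, $m$ and $n-r$. Their laws are $F^-$, $F_j$ and $F^+$, where (1) gives $\lambda F^-+(1-\lambda)F^+=F_j$. If $\lambda\in\{0,1\}$, one outer sample is empty, and we take $F^-=F^+=F_j$.

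Let $W=m(n+1)\hat\tau_j(c)$. Let $W_0$ be the same statistic for $n$ independent observations from $F_j$. The generating function of the Wilcoxon statistic is a Gaussian binomial coefficient [19]. With $\varphi(x)=\sinh(x)/x$, it gives
$$\mathbb Ee^{tW_0}=\prod_{i=1}^m\frac{\varphi((n-m+i)t/2)}{\varphi(it/2)}.$$
The function $\log\varphi(x)-x^2/6$ decreases in $|x|$, because $\coth x-1/x\le x/3$ for $x>0$. Hence
$$\log\mathbb Ee^{tW_0}\le\frac{t^2}{24}\sum_{i=1}^m\{(n-m+i)^2-i^2\}=\frac{t^2m(n-m)(n+1)}{24}.$$

Given the values in the window, $W$ is the sum of $g(X_{ij})$ over the observations outside it. Here $g(x)$ is the number of window values exceeding $x$, minus $m/2$. Let $M_\pm=\int e^{tg}\,dF^\pm$. The range of $g$ has length at most $m$, so $|\log(M_-/M_+)|\le|t|m$. The weighted arithmetic–geometric mean inequality gives
$$M_-^lM_+^{n-r}=(M_-^\lambda M_+^{1-\lambda})^{n-m}\Big(\frac{M_-}{M_+}\Big)^{l-\lambda(n-m)}\le\Big(\int e^{tg}\,dF_j\Big)^{n-m}e^{|t|mnd(c)}.$$
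Averaging over the window yields $\mathbb Ee^{tW}\le e^{|t|mnd(c)}\,\mathbb Ee^{tW_0}$. By Chernoff's bound, the first term of (3) is at least $z$ with probability at most $2e^{-z}$.

For the second term, the conditional mean of $\hat F_{j,c}-\hat F_j$ is $n^{-1}\{\lambda(n-m)-l\}(F^--F^+)$. Its supremum norm is at most $d(c)$. Apply the DKW inequality to the three samples. Outside an event of probability at most $6e^{-z}$,
$$\|\hat F_{j,c}-\hat F_j\|_\infty-d(c)\le\sqrt{\frac z{2m}}+\frac{\sqrt l+\sqrt{n-r}}{n}\sqrt{\frac z2}<\sqrt{\frac{3z}m}.$$
Adding the two probabilities completes the proof. ∎

### Appendix A.4. Proofs of Theorem 1 and Corollary 1

**Proof.** Condition on $c_\circ=c\in\mathcal C$. Put $P_j=8e^{-Z_j(c)}$, $R=|\hat{\mathcal A}|$ and $q=e^{D(c)-B_*}/(pH_p)$. A selected $j$ satisfies $Z_j(c)+D(c)\ge T_j\ge\theta_R$, so $P_j\le qR$. As in [13,14],
$$\frac{I(j\in\hat{\mathcal A})}{\max(R,1)}\le\sum_{i=1}^{p-1}\frac{I(P_j\le qi)}{i(i+1)}+\frac{I(P_j\le qp)}p.$$
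For $j\in\mathcal N$, Lemma 1 bounds the conditional expectation of the right side by $qH_p$. The conditional FDR is therefore at most $e^{D(c)-B_*}$. For $c\notin\mathcal C$, it is at most $1$. Equation (4) proves Theorem 1.

In Corollary 1, the false discovery proportion of the union is at most the sum of those of all slices. The expectation of this sum is at most $\sum_{K\ge2}\alpha/\{K(K-1)\}=\alpha$. ∎

### Appendix A.5. Proof of Theorem 2

**Proof.** Let $\varepsilon_n=\sqrt{\Lambda/(nw)}$, which is small when $C_0$ is large. Below, $C$ denotes absolute constants that do not depend on $C_0$.

*Step 1: The candidates.* The chain rule gives
$$D(c)=n\,\mathrm{kl}(m/n,w)+(n-m)\,\mathrm{kl}\{l/(n-m),\lambda\}.$$
At $c_\circ$, the first term is light, and the second is conditionally light given $m$. By (4) and (A2), $\alpha\le4eB_*^2e^{-B_*}$ if $B_*\ge1$. Hence
$$B_*\le B_0+C\log(2+\bar B). \tag{A5}$$
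The deviance dominates both $n\,\mathrm{kl}(m/n,w)$ and $n\,\mathrm{kl}(l/n,a)$. For $c\in\mathcal C$, Lemma A1(a) therefore gives
$$\Big|\frac m{nw}-1\Big|\le C\sigma\sqrt{\bar B}\le C\varepsilon_n,\qquad d(c)\le\Big|\frac ln-a\Big|+\Big|\frac mn-w\Big|\le C\sqrt{\frac\Lambda n}. \tag{A6}$$
In particular, $0<m<n$ for these candidates, and $|\mathcal C|\le n^2$.

*Step 2: Four events.* Let $i_*=\lfloor B_*\rfloor+1$ and $B_1'=B_1+\log(16i_*)$. For $1\le i\le i_*$, let $l_i^-$ and $l_i^+$ be the smallest and largest $l$ with $n\,\mathrm{kl}(l/n,a)\le i$, if such an $l$ exists.

Let $\varsigma_{jc}^2$ be the variance of $G_{jc}$. Define $\zeta_{jc}\ge0$ by
$$|\bar V_{jc}-1/2-\tau_{jc}|=\varsigma_{jc}\sqrt{2\zeta_{jc}/m}+\zeta_{jc}/m.$$
By Bernstein's inequality, $\zeta_{jc}$ is conditionally light given $U_{(l)}$ and $U_{(r+1)}$. Consider the following events.

1. $\eta_l\le B_1'$ for all $l\in\{l_i^\pm:1\le i\le i_*\}$.
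2. $n\,\mathrm{kl}\{(m+1)/n,w_c\}\le B_1+\log(8n^2)$ for all $c\in\mathcal C$.
3. For all $j\in S$ and $c\in\mathcal C$, $2n\|\hat F_j-F_j\|_\infty^2\le\log(16s/\beta)$ and $2m\|\hat F_{j,c}-G_{jc}\circ F_j\|_\infty^2\le\log(16sn^2/\beta)$.
4. $\zeta_{jc}+\eta_l\le L_1+B_1+5\log n$ for all $j\in S$ and $c\in\mathcal C$.

Each of the first three fails with probability at most $\beta/4$, by a union bound over light variables. For the fourth, apply (A2) with $z=L_1+B_1+5\log n\le n$. Its failure probability is at most $4esn^2z^2e^{-z}\le4e\beta/n\le\beta/4$.

From now on, assume that all four events hold. Fix $j\in S$ and $c\in\mathcal C$. It suffices to prove
$$Z_j(c)\ge z_c:=L_0+B_*-D(c)+\log(8H_p). \tag{A7}$$
Indeed, (A7) gives $T_j\ge\theta_s$ for all $j\in S$, and then $S\subseteq\hat{\mathcal A}$. Note that $0<z_c\le C\Lambda$ and $\log(8H_p)\le C\log n$.

*Step 3: The position of the window.* Let $i=\lfloor D(c)\rfloor+1$. Then $U_{(l_i^-)}\le U_{(l)}\le U_{(l_i^+)}$. Apply (A1) to the two outer terms using event 1, and also directly to $U_{(l)}$. With $y=\min(\eta_l,B_1')$, this gives
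$$|U_{(l)}-a|\le\sqrt{2v/n}\,\{\sqrt{D(c)+1}+\sqrt y\}+C\Lambda/n.$$
Event 2, Lemma A1(a) and (A6) give $|w_c-w|/w\le C\sigma\sqrt{\bar B+\log n}\le1$. By (A3),
$$|\tau_{jc}-\tau_j|\le\nu\sqrt{2\{D(c)+1\}}+\nu\sqrt{2y}+C\Delta. \tag{A8}$$

*Step 4: The variance in the window.* Suppose that $\sup_{0\le x\le1}|G_{jc}(x)-x|>C_1\varepsilon_n$. Event 3 and (A6) give
$$\|\hat F_{j,c}-\hat F_j\|_\infty-d(c)\ge(C_1-C)\varepsilon_n.$$
For a large absolute constant $C_1$, the second term of (3) then exceeds $z_c$.

Otherwise, integration by parts gives
$$\varsigma_{jc}^2\le\int(x-1/2)^2\,dG_{jc}(x)\le\frac1{12}+\frac{C_1\varepsilon_n}2.$$
Together with (A4), (A6) and events 3 and 4, this yields
$$|\hat\tau_j(c)-\tau_{jc}|+d(c)\le\sigma\sqrt{2\zeta_{jc}}+C\Delta. \tag{A9}$$

*Step 5: Combining the bounds.* By event 4, the pair $\big((\zeta_{jc}-5\log n)_+,\min(\eta_l,B_1)\big)$ is feasible in (5) for $\Psi(L_1,B_1)$. Hence
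$$\sigma\sqrt{2\zeta_{jc}}+\nu\sqrt{2y}\le\Psi(L_1,B_1)+C\Delta.$$
With $y'=\min\{D(c),B_0\}$, the pair $(L_0+B_0-y',y')$ is feasible for $\Psi(L_0,B_0)$. By (A5),
$$\sigma\sqrt{2z_c}+\nu\sqrt{2\{D(c)+1\}}\le\Psi(L_0,B_0)+C\Delta.$$
Combine these two bounds with (A8), (A9) and $|\tau_j|\ge\rho^*+C_0\Delta$. For large $C_0$,
$$|\hat\tau_j(c)|-d(c)\ge\sigma\sqrt{2z_c}+(C_0-C)\Delta\ge\sqrt{z_c/(6m)},$$
where the last step uses (A6). The first term of (3) is thus at least $z_c$, which proves (A7). ∎

### Appendix A.6. Proof of Theorem 3

**Proof of (i).** We have $\rho^*\ge\sigma\sqrt{2(\log p+\bar B)}$ and $\rho^*\ge\nu\sqrt{2\bar B}$. By (C2), $\sigma\sqrt{\log n}=o(\rho^*)$, and therefore $\sigma\sqrt\Lambda=O(\rho^*)$. It follows that
$$\Lambda/(nw)=O(\rho^{*2}),\qquad\sqrt{\Lambda/n}=O(\sqrt w\,\rho^*).$$
Moreover, $\omega\sigma=\nu\sqrt{w/(12v)}=o(\nu)$ and $\bar B\to\infty$. Thus $\Delta=o(\rho^*)$ and $\Lambda=o(nw)$, and Theorem 2 applies. ∎

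**Proof of (ii).** Suppose that, along a subsequence, a valid procedure has miss probability at most $\beta$ throughout $\mathcal P((1-\epsilon)\rho^*)$. Put $\delta=\epsilon/12$.

*Step 1: Parameters.* For $i=0,1$, let $(z_i^*,y_i^*)$ attain $\Psi(L_i,B_i)$. Pass to a subsequence along which $\omega$ converges and each of these four numbers is bounded or tends to infinity. Replace the bounded ones by zero and multiply the others by $1-\delta$. Call the results $z_i$ and $y_i$. Then
$$y_i\le(1-\delta)B_i,\qquad z_i+y_i\le(1-\delta)(L_i+B_i). \tag{A10}$$
Define
$$t_i=(1-8\delta)\sigma\sqrt{2z_i},\qquad h_i=(1-8\delta)\sqrt{2vy_i/n},\qquad t=t_0+t_1,\qquad h=h_0+h_1.$$
Since $\beta\to0$, we have $\sigma+\nu=o(\rho^*)$. Hence, for large $n$,
$$(1-10\delta)\rho^*\le t+\omega h/w\le\rho^*. \tag{A11}$$
In particular, $t\to0$ and $h=o(v)$ by (C3).

*Step 2: The response.* Let $a_-=(1-\delta)a$, $a_+=(1-\delta)(1-a)$ and $J=(a_-,1-a_+)$. This interval contains $(a-\delta v,a+\delta v)$. Put
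$$\psi(u)=\frac{I(u\le a_-)}{a_-}-\frac{I(u\ge1-a_+)}{a_+},\qquad g_1=1,\quad g_*=1+h_1\psi,\quad g_0=1+h\psi.$$
For large $n$, the last three functions are densities on $(0,1)$. Under $g_1$, the slice is $(a,b]$. Under $g_0$, it is $J_0=(a-h,b-h]\subset J$. Also, $\int\psi^2=1/\{(1-\delta)v\}$.

*Step 3: The predictors.* Let $\phi(x)=12(x-1/2)$. We construct densities $f_u$ on $(0,1)$ that have the following properties for large $n$. Write $\mu(u)=\int(x-1/2)f_u(x)\,dx$.

- (R1) $\int_0^1f_u\,du=1$ almost everywhere, and $f_u=1$ for $u\notin J$.
- (R2) The average of $f_u$ over $u\in J_0$ is $1+(1-w)t\phi$.
- (R3) The oscillation (2) of $\mu$ is at most $\omega$. The average of $\mu$ over $(a,b]$ is at least $(1-w)t+(1-2\delta)\omega h/w$.
- (R4) $f_u\ge\delta/2$, and $\int_{J_0}\int_0^1\phi^2/f_u\,dx\,du\le12w(1+13\delta)$.

First suppose that $\omega\to0$. Put
$$M=tw/\omega+h+w,\qquad u_0=a-h+w/2-(1-w)tw/\omega.$$
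Let $\mu$ be odd about $u_0$, with $\mu(u_0+x)=(\omega/w)\min\{x,(2M-x)_+\}$ for $x\ge0$. Set $f_u=1+\mu(u)\phi$.

Since $M=o(v)$, the support of $\mu$ lies in $J$, and (R1) follows. The function $\mu$ has Lipschitz constant $\omega/w$. On $[a-h,b]$, it is linear with that slope, and its value at the midpoint of $J_0$ is $(1-w)t$. This gives (R2) and (R3). Finally, $\|\mu\|_\infty\le\rho^*+\omega\to0$ and $\int\phi^2=12$, which gives (R4).

Now suppose that $\omega$ has a positive limit, so that $h=o(w)$. Let $e_-$, $e_0$ and $e_+$ be the uniform densities on $(0,\delta^2)$, $(\delta^2,1-\delta^2)$ and $(1-\delta^2,1)$. Define $k_u$ as follows.

- $k_u=e_-$ within distance $\delta^2w$ of the left endpoint of $J_0$.
- $k_u=e_+$ within distance $\delta^2w$ of its right endpoint.
- $k_u=e_0$ on the rest of $(a-h-w/2,\,b-h+w/2)$.
- $k_u=1$ elsewhere.

The average of $k_u$ is the uniform density both over $J_0$ and over this longer interval. Let $\chi$ be $1$ on $(a-w,b]$, $-1$ on $(b,b+2w]$, and zero elsewhere. Set
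$$f_u=1+(1-\delta)\omega(k_u-1)+(1-w)t\chi(u)\phi.$$
Properties (R1) and (R2) follow directly. The range of $\mu$ has length at most $(1-\delta)\omega+2t\le\omega$. Shifting $J_0$ by $h\le\delta^2w$ increases the average of $\mu$ by $(1-\delta)(1-\delta^2)\omega h/w$. This gives (R3).

For (R4), note that $f_u\ge\delta-o(1)$ everywhere. Moreover, $f_u(x)\ge1-o(1)$ outside a subset of $J_0\times(0,1)$ of measure at most $4\delta^2w$. Since $\phi^2\le36$, the integral is at most $w\{12+144\delta+o(1)\}$.

*Step 4: The joint laws.* Define the densities
$$f_u^1=f_u,\qquad f_u^*=f_u-t_1\phi\,I(u\in J_0),\qquad f_u^0=f_u-t\phi\,I(u\in J_0).$$
Let $P_{i,S}$ be the law of a sample in which $Y$ has density $g_i$ and the predictors are independent given $Y$. Predictor $j$ has conditional density $f_Y^1$ if $j\in S$, and $f_Y^0$ otherwise.

Under $P_{1,S}$, the response and the predictors in $S$ are uniform. By (R3) and (A11), $(P_{1,S},S)\in\mathcal P((1-\epsilon)\rho^*)$ when $|S|=s$.

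Under $P_{0,S}$, a predictor outside $S$ has marginal density $1-wt\phi$, by (R1) and $\int\psi=0$. By (R2), its density given $Y\in J_0$ is the same. It is therefore null.

Let $Q$ be the following intermediate law. Draw a set $S$ of size $s$ and an element $j\in S$ uniformly. Generate the sample as under $P_{1,S}$, but use $g_*$ for $Y$ and $f^*$ for predictor $j$. For $i=0,1$ and any predictor $k$, define
$$\ell_i=\sum_{o=1}^n\log\frac{g_*(Y_o)}{g_i(Y_o)},\qquad \ell_{ik}=\sum_{o=1}^n\log\frac{f^*_{Y_o}(X_{ok})}{f^i_{Y_o}(X_{ok})}.$$
Given $(S,j)$, the density of $Q$ is $e^{\ell_0+\ell_{0j}}$ relative to $P_{0,S\setminus\{j\}}$. Relative to $P_{1,S}$, it is $e^{\ell_1+\ell_{1j}}$.

The ratios $g_i/g_*$ and $f^i/f^*$ tend to one uniformly. For either ratio, let $\Gamma$ be its mean squared deviation from one under $Q$. A second-order expansion shows that the corresponding sum has mean $(1+o(1))n\Gamma/2$ and variance $O(n\Gamma)$.

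For $\ell_i$, Step 2 gives $n\Gamma/2\le(1-\delta)y_i$. For $\ell_{ij}$, (R4) gives
$$n\Gamma/2\le(1+o(1))(1-8\delta)^2(1+13\delta)z_i\le(1-\delta)z_i.$$
Each of $y_i$ and $z_i$ either tends to infinity or is zero. In the latter case, the corresponding sum is zero. Define
$$\mathcal E_0=\{j\in\hat{\mathcal A},\ \ell_0\le y_0,\ \ell_{0j}\le z_0\},\qquad \mathcal E_1=\{j\notin\hat{\mathcal A},\ \ell_1\le y_1,\ \ell_{1j}\le z_1\}.$$
Chebyshev's inequality yields
$$Q(\mathcal E_0)+Q(\mathcal E_1)\to1. \tag{A12}$$

*Step 5: The two errors.* Let $S'=S\setminus\{j\}$, $p'=p-s+1$ and $W_k=\min(1,e^{\ell_{0k}-z_0})$. The function $x/(s-1+x)$ is nondecreasing. Hence, under $P_{0,S'}$, the false discovery proportion is at least
$$\sum_{k\notin S'}\frac{I(k\in\hat{\mathcal A})W_k}{N_k},\qquad N_k=s+\sum_{k'\notin S'\cup\{k\}}W_{k'}.$$
On $\mathcal E_0$, we have $W_j\,dP_{0,S'}\ge e^{-z_0-y_0}\,dQ$. Also $\mathbb E_QN_j\le s+p'e^{-z_0}$, because $\mathbb E_Qe^{\ell_{0k}}=1$ for $k\notin S$ given $(S,j)$. Average over $S'$ and apply the Cauchy–Schwarz inequality:
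$$\alpha\ge p'e^{-z_0-y_0}\,\mathbb E_Q\frac{I(\mathcal E_0)}{N_j}\ge\frac{p'e^{-z_0-y_0}Q(\mathcal E_0)^2}{s+p'e^{-z_0}}.$$
By (A10) and $s=o(p)$,
$$Q(\mathcal E_0)^2\le\alpha^\delta\{1+(p/p')e^{-\delta L_0}\}\le2^{-\delta}+o(1).$$

Next put $W_k'=\min(1,e^{\ell_{1k}-z_1})$. Then
$$I(S\not\subseteq\hat{\mathcal A})\ge\sum_{k\in S}\frac{I(k\notin\hat{\mathcal A})W_k'}{1+\sum_{k'\in S\setminus\{k\}}W_{k'}'}.$$
The same argument under $P_{1,S}$ gives
$$\beta\ge\frac{se^{-z_1-y_1}Q(\mathcal E_1)^2}{1+se^{-z_1}}.$$
By (A10), $Q(\mathcal E_1)^2\le2\beta^\delta\to0$. The two bounds contradict (A12). ∎

**Proof of (iii).** For $\rho^\circ$, repeat the proof with $y_i^*=0$ and $z_i^*=L_i+B_i$. The lower bound in (A11) holds with $\rho^\circ$ in place of $\rho^*$. Now $h=0$ and $g_0=g_1$, so all predictors outside $S$ are null under $P_{1,S}$.

For $\rho^\dagger$, let $(z_i^*,y_i^*)$ attain $\Psi(0,B_i)$. The lower bound in (A11) then holds with $\rho^\dagger$, and $z_i+y_i\le(1-\delta)B_i$. Let $S$ consist of $s$ identical copies of $X_1$, and let the other predictors be independent uniform noise. Generate $(Y,X_1)$ from $(g_0,f^0)$, $(g_*,f^*)$ or $(g_1,f^1)$, and take $j=1$. Equation (A12) still holds.

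Under the first law, all predictors are null, so $\alpha\ge e^{-z_0-y_0}Q(\mathcal E_0)$. Under the third, $\beta\ge e^{-z_1-y_1}Q(\mathcal E_1)$. Thus $Q(\mathcal E_0)+Q(\mathcal E_1)\le2^{-\delta}+\beta^\delta$, which contradicts (A12). ∎

### Appendix A.7. Proof of Corollary 2

**Proof.** We have $E_n=\rho^2/\{2(\sigma^2+\nu^2)\}$. For a fixed $q>0$, take $B_1=q^2E_n$. Then $\rho^\dagger=(q+o(1))\rho$, and
$$\rho^\dagger\le\rho^*\le\rho^\dagger+2\sigma\sqrt{2\log p}=\rho^\dagger+o(\rho).$$
Conditions (C1)–(C3) therefore hold. If $q<1$, Theorem 3(i) bounds the miss probability of Algorithm 1 above by $e^{-q^2E_n}$. If $q>1$, Theorem 3(iii) bounds the worst-case miss probability of every valid procedure below by $e^{-q^2E_n}$. Let $q\to1$. ∎

## References

1. Fan, J.; Lv, J. Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. Ser. B* **2008**, *70*, 849–911.
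2. He, X.; Wang, L.; Hong, H.G. Quantile-adaptive model-free variable screening for high-dimensional heterogeneous data. *Ann. Stat.* **2013**, *41*, 342–369.
3. Mai, Q.; Zou, H. The fused Kolmogorov filter: A nonparametric model-free screening method. *Ann. Stat.* **2015**, *43*, 1471–1497.
4. Xie, J.; Lin, Y.; Yan, X.; Tang, N. Category-adaptive variable screening for ultra-high dimensional heterogeneous categorical data. *J. Am. Stat. Assoc.* **2020**, *115*, 747–760.
5. Tang, W.; Xie, J.; Lin, Y.; Tang, N. Quantile correlation-based variable selection. *J. Bus. Econ. Stat.* **2022**, *40*, 1081–1093.
6. Liu, W.; Ke, Y.; Liu, J.; Li, R. Model-free feature screening and FDR control with knockoff features. *J. Am. Stat. Assoc.* **2022**, *117*, 428–443.
7. Guo, X.; Ren, H.; Zou, C.; Li, R. Threshold selection in feature screening for error rate control. *J. Am. Stat. Assoc.* **2023**, *118*, 1773–1785.
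8. Cheng, C.; Li, R.; Ke, Y. Model-free and distributionally robust feature screening with false discovery control for high-dimensional heterogeneous data. *arXiv* **2026**, arXiv:2609.23635.
9. Yuan, Z.; Chen, J.; Qiu, H.; Huang, Y. Quantile-adaptive sufficient variable screening by controlling false discovery. *Entropy* **2023**, *25*, 524.
10. Borkowf, C.B.; Gail, M.H.; Carroll, R.J.; Gill, R.D. Analyzing bivariate continuous data grouped into categories defined by empirical quantiles of marginal distributions. *Biometrics* **1997**, *53*, 1054–1069.
11. Gao, Z. Five shades of grey: Phase transitions in high-dimensional multiple testing. *arXiv* **2019**, arXiv:1910.05701.
12. Berger, R.L.; Boos, D.D. P values maximized over a confidence set for the nuisance parameter. *J. Am. Stat. Assoc.* **1994**, *89*, 1012–1016.
13. Benjamini, Y.; Yekutieli, D. The control of the false discovery rate in multiple testing under dependency. *Ann. Stat.* **2001**, *29*, 1165–1188.
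14. Blanchard, G.; Roquain, E. Two simple sufficient conditions for FDR control. *Electron. J. Stat.* **2008**, *2*, 963–992.
15. Roquain, E.; Verzelen, N. False discovery rate control with unknown null distribution: Is it possible to mimic the oracle? *Ann. Stat.* **2022**, *50*, 1095–1123.
16. Candès, E.; Fan, Y.; Janson, L.; Lv, J. Panning for gold: 'Model-X' knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. Ser. B* **2018**, *80*, 551–577.
17. Derrida, B. A generalization of the random energy model which includes correlations between energies. *J. Phys. Lett.* **1985**, *46*, L401–L407.
18. Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **1990**, *18*, 1269–1283.
19. Di Bucchianico, A. Combinatorics, computer algebra and the Wilcoxon–Mann–Whitney test. *J. Stat. Plan. Inference* **1999**, *79*, 349–364.
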